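# Learning Rate Transfer under μP at Long Horizons: Deep Linear Networks Tune Their Own Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing proofs of learning rate transfer either fix the number of training steps or use a model without feature learning. We study a deep linear MLP trained by one-pass SGD on noisy power-law data, for a number of steps $T$ that may grow with width up to the exponent at which width limits the loss. The first trainable layer starts at zero and the others are orthogonal. We prove that under μP the network *forgets its learning rate*. Over a window of constant learning rates whose endpoints differ by a power of $T$, the effective step size converges to one explicit decaying schedule. The average loss is $(C_*+o(1))T^{-\beta/(1+\beta)}$, where $\beta$ is the source exponent and $C_*$ does not depend on the learning rate, the width or the depth. No constant learning rate improves on this by more than a constant factor, and both exponents of the window are sharp. With at least three trainable layers, the rule $\eta\propto T^{-1/2}$ lies in the window for every $\beta\in(0,1)$. In wide networks under the Standard and Neural Tangent Parametrizations, the window collapses to a single task-dependent exponent.

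## 1 Introduction

Under the Maximal Update Parametrization (μP), a learning rate (LR) tuned on a small network tends to remain good on a large one [2, 3]. This is commonly attributed to feature learning. Hayou [1] proved the first transfer theorem: for a deep linear MLP trained for a fixed number of steps, the optimal LR converges as width grows, provided the limiting loss has a unique minimizer.

That work leaves two questions open. First, its argument applies equally to a network with one trainable layer, which is a kernel method, so it does not show what feature learning contributes. Second, its last experiment [1, Section 5] shows that the set of nearly optimal LRs *widens* as training gets longer. A fixed-horizon theory cannot explain this.

We show that in a deep linear MLP these questions have a common answer. The growth of the weights multiplies the LR by a learned gain. Underfitting raises the gain and gradient noise lowers it. Under μP the two effects balance at an effective step size that does not depend on the nominal LR. We prove three results.

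- **Transfer (Theorem 1).** On a polynomially wide window, all LRs, widths and depths give the same loss up to a factor $1+O(T^{-c})$.
- **Failure without feature learning (Theorem 2).** In wide networks under the Standard (SP) or Neural Tangent Parametrization (NTP), at most one LR exponent reaches this rate, and it depends on the task.
- **Optimality (Theorem 3).** No LR in $(0,\infty)$ beats the window by more than a constant factor. Leaving the window by a power of $T$ costs a power of $T$.

Section 2 fixes the model. Section 3 states Theorems 1 and 2, and Section 4 treats arbitrary LRs. All proofs are in the appendices.

### 1.1 Related work

**Hyperparameter transfer.** Ghosh et al. [4] formalized when transfer saves compute, and Noci et al. [7] related it to the width-consistency of sharpness. The closest work is Wen et al. [5]. They prove a fixed-horizon central limit theorem for polynomial μP networks and argue that fixed horizons cannot explain the benefit of transfer. At growing horizons they study sketched linear regression. With label noise, they find that the best constant LR decays with a task-dependent power of $T$. Sakai and Imaizumi [6] treat the model of [1] with one trainable layer and $T=o(\sqrt n)$. Both growing-horizon theories have a fixed kernel, so the mechanism studied here is absent from them.

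**Scaling laws.** Our data model is the standard one [8, 9]. Bordelon et al. [10] showed that feature learning accelerates small-step training on hard tasks, and Watanabe et al. [11] studied how this depends on depth. That acceleration is our warm-up phase, and we do not claim it as new. Our subject is what happens when noise ends it. Ding et al. [12] show a different, coordinatewise adaptivity for quadratic parametrizations.

**Self-tuning step sizes.** Normalization can adjust an effective LR [13, 14], and parameter-free algorithms learn a scale by design [15, 16]. SGD noise is known to drive parameters along symmetries of the loss [17, 18]. Here neither normalization nor a modified optimizer is present.

**Techniques.** We use the invariance of aligned linear networks [19], a zero-initialized layer as in [20], and the balancing law of [21]. The potential $\Psi$ below is related to the mirror-flow description in [22]. Lemma 2 adapts the last-iterate argument of Shamir and Zhang [23]. The main new step is the contraction estimate of Lemma 6.

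## 2 Setup and Definitions

As in [1], the network is
$$f(x)=V^\top W_LW_{L-1}\cdots W_1W_0x,$$
where $W_1,\dots,W_L\in\mathbb R^{n\times n}$ are trained and $W_0,V$ are frozen. The depth $L\ge2$ is fixed.

Let $\zeta_0,\zeta_1,\dots$ be independent standard Gaussians. A sample is
$$x=(\sqrt{\lambda_k}\,\zeta_k)_{k\ge1},\qquad y=\sum_{k\ge1}\theta_k\zeta_k+\sigma\zeta_0 .$$
We write $K=\operatorname{diag}(\lambda_k)$ and $N=\sigma^2\operatorname{Tr}K$.

**Assumption 1.** We have $\sigma>0$ and $0<\lambda_k\le Ck^{-a}$ for some $a>1$. For some $\beta\in(0,1)$ and $b,c>0$,
$$\sum_{k:\lambda_k\le\lambda}\theta_k^2=\frac{b\,\lambda^\beta}{\Gamma(1+\beta)}\,\big(1+O(\lambda^c)\big)\qquad\text{as }\lambda\to0 .$$

The basic example is $\lambda_k=k^{-a}$, $\theta_k^2=k^{-1-a\beta}$. Tasks with $\beta<1$ are the hard tasks of [10], for which the target has infinite norm.

**Definition 1 (Parametrization).** The entries of $W_0$ are i.i.d. $\mathcal N(0,1)$ and those of $V$ are i.i.d. $\mathcal N(0,n^{-\alpha_V})$. Initially $W_1=0$, and $W_2,\dots,W_L$ are arbitrary orthogonal matrices.

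- μP is $\alpha_V=2$.
- SP is $\alpha_V=1$.
- NTP with learning rate $\tilde\eta$ has the same dynamics as SP with $\eta=\tilde\eta/n$.

The width exponents are those of [1], with its factor $1/d$ absorbed into $K$. Unlike in [1], the trainable layers are not Gaussian. Taking identities gives a linear residual network whose trainable parameters all start at zero.

Each step draws a fresh sample and makes a gradient step on $\frac12(f(x)-y)^2$ with a constant LR $\eta$. Let $R_t=\mathbb E_{x,y}(f^{(t)}(x)-y)^2-\sigma^2$. We measure a run by its average excess loss
$$\mathcal L_n^{(T)}(\eta)=\frac1T\sum_{t=1}^TR_t .$$
We average because the loss of a single iterate does not concentrate at a constant LR, even for a fixed kernel [5].

Fix a small $\delta_0>0$. A width is *admissible* if
$$n\ge T^{\frac1{a(1+\beta)}+\delta_0}.$$
This exponent is necessary for a loss of order $T^{-\beta/(1+\beta)}$. In the basic example, the best width-$n$ predictor has excess loss $\|(I-P)\theta\|^2$ for a random projection $P$ of rank $n$. By sign symmetry $\mathbb EP$ is diagonal, so the mean of this loss is at least $\sum_{k>n}\theta_k^2\asymp n^{-a\beta}$.

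### 2.1 What is LR transfer at long horizons?

In [1], transfer means that the minimizer of the loss converges. When the loss curve becomes flat, its minimizer is poorly determined and also unimportant. We therefore compare losses.

**Definition 2 (Transfer window).** Intervals $I_T$ form a transfer window if there are deterministic numbers $\mathcal L^{(T)}_\infty$ and $c>0$ such that, as $T\to\infty$ and uniformly over admissible $n$:

1. $\mathcal L^{(T)}_n(\eta)/\mathcal L^{(T)}_\infty\to1$ in probability, uniformly over $\eta\in I_T$.
2. $\mathbb P\big(\mathcal L^{(T)}_n(\eta)\ge c\,\mathcal L^{(T)}_\infty\big)\to1$, uniformly over $\eta>0$.

**Notation.** Widths are always admissible and $T$ is large. Constants $c,C$, and those in $O,\lesssim,\asymp$, depend only on the task, $L$ and $\delta_0$. They may change between occurrences. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(T^{-D})$ for every $D$. We write $X\prec Y$ if, for every $\varepsilon>0$, w.o.p. $X\le T^\varepsilon Y$ simultaneously for all time indices involved. The symbol $O_\prec(Y)$ denotes a term whose absolute value is $\prec Y$. Finally,
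$$\gamma_-=\frac{\beta}{1+\beta},\qquad\gamma_+=\frac{L-1+\beta}{L(1+\beta)},\qquad\tau_*=T^{1/(1+\beta)} .$$
Note that $\gamma_-<\gamma_+$, because $L\ge2$ and $\beta<1$.

## 3 Learning Rate Transfer: Full Characterization inside the Window

### 3.1 Learning Rate Transfer under μP

Put $z=W_0x/\sqrt n$ and $m=\sqrt n\|V\|$. W.o.p., $m\asymp1$ under μP and $m^2\asymp n$ under SP.

**Lemma 1 (Exact dynamics).** We have $f^{(t)}(x)=w_t\cdot z$ with $w_t=h_tU_t$, where $U_0=0$, $s_0=1$ and
$$h_t=\sqrt\eta\,m\,s_t^{L-1},\qquad Y_t=s_t^2/\eta,\qquad g_t=(w_t\cdot z_t-y_t)z_t,$$
$$U_{t+1}=U_t-h_tg_t,\qquad s_{t+1}=s_t(1-d_t),\qquad d_t=w_t\cdot g_t/Y_t .$$

Here $s_t$ is the learned singular value of $W_2,\dots,W_L$. We call $\kappa_t=h_t^2$ the *effective LR* and $\tau_t=\sum_{j<t}\kappa_j$ the *effective time*.

**Intuitive analysis.** Let $G(w)$ be the population gradient. The drift of $s_t$ has the sign of $-w_t\cdot G(w_t)$. Modes that are only partly fitted contribute about $+\tau^{-\beta}$ to this quantity, and the fluctuations of SGD contribute $-N\kappa/2$. So $\kappa$ first grows and then follows $\kappa\asymp\tau^{-\beta}$, whatever $\eta$ is. The growth ends before step $T$ if $\eta\gg T^{-\gamma_+}$. The later decay keeps $s_t$ large if $\eta\ll T^{-\gamma_-}$.

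To see why even the constants are universal, put $p=1/h$ and neglect $Y$. In effective time, the averaged dynamics become
$$U'=-p\,G(U/p),\qquad\|U\|^2=N\tau .$$
This system involves neither $\eta$ nor $L$. Let $H$ be the covariance of $z$ and $\|v\|_H^2=v^\top Hv$. Two solutions satisfy
$$\frac{d}{d\tau}\,U\cdot\bar U=N+p\bar p\,\|w-\bar w\|_H^2+\frac{N(p-\bar p)^2}{2p\bar p}.$$
Cauchy–Schwarz gives $U\cdot\bar U\le N\tau$, so the two solutions coincide. The proof carries out this comparison between SGD and an explicit self-similar solution.

**Results.** Let $Z,Z'$ be independent with density $\frac\beta2(1-v)^{\beta/2-1}$ on $(0,1)$. Define
$$B_1=\mathbb EZ^{-\beta},\qquad B_2=\mathbb E(Z+Z')^{-\beta},$$
$$k_*=\frac{2b(B_1-B_2)}N,\qquad C_*=(1+\beta)\,bB_1\big((1+\beta)k_*\big)^{-\gamma_-}.$$

> **Theorem 1 (The network forgets its LR).** Under μP, let $\eta\in I_T=[T^{-\gamma_++\delta_0},\,T^{-\gamma_--\delta_0}]$. There is $c>0$ such that w.o.p.
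> $$\mathcal L^{(T)}_n(\eta)=C_*\,T^{-\beta/(1+\beta)}\big(1+O(T^{-c})\big).$$
> Moreover, for all $T^{1-c}\le t\le T$,
> $$\kappa_t=k_*\big((1+\beta)k_*t\big)^{-\beta/(1+\beta)}\big(1+O(T^{-c})\big),\qquad R_t\prec t^{-\beta/(1+\beta)} .$$

The proof is in Appendix A. Together with Theorem 3 below, it shows that $I_T$ is a transfer window. Three kinds of transfer follow.

- **Across width.** Take a grid of polynomially many LRs in $I_T$. Whichever one is selected on a proxy, its loss on the target is w.o.p. within a factor $1+O(T^{-c})$ of the best on the grid.
- **Across horizon.** One fixed $\eta$ lies in $I_T$ for every $T$ between $\eta^{-1/(\gamma_+-\delta_0)}$ and $\eta^{-1/(\gamma_-+\delta_0)}$. It can be reused unchanged on polynomially longer runs.
- **Across tasks and depths.** If $L\ge3$, then $\gamma_-<\frac12<\gamma_+$ for every $\beta\in(0,1)$. So Theorem 1 applies to $\eta=\eta_0/\sqrt T$ for every $\eta_0>0$, every such depth and every task satisfying Assumption 1.

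### 3.2 Failure of LR Transfer under SP/NTP

We now change only the variance of $V$. At a constant LR, SP fails from the first step [1], so we give it the natural scaling $\eta=\tilde\eta/n$.

> **Theorem 2 (No window under SP/NTP).** Let $\alpha_V=1$, $n\ge T^{1+\delta_0}$ and $\eta=\tilde\eta/n$ with $T^{-1}\le\tilde\eta\le1$. For every $\varepsilon>0$, w.o.p.
> $$\mathcal L^{(T)}_n(\eta)\ge T^{-\varepsilon}\big(\tilde\eta+(\tilde\eta T)^{-\beta}\big).$$

In this range, the rate of Theorem 1 requires $\tilde\eta=T^{-\beta/(1+\beta)+o(1)}$. No rule achieves it for two different values of $\beta$, and no single LR achieves it at two polynomially separated horizons. Theorem 1 applies at the same widths. The difference is that $s_t$ moves under μP and stays near 1 under SP.

## 4 Arbitrary Learning Rates

A flat loss curve is useful only if it is also low. The next result includes LRs at which training is unstable.

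> **Theorem 3 (Optimality and sharpness of the window).** There is $c>0$ such that the following hold.
>
> 1. For every $\eta>0$ and every $\alpha_V$, we have $\mathcal L^{(T)}_n(\eta)\ge c\,T^{-\beta/(1+\beta)}$ with probability at least $1-T^{-c}$.
> 2. Under μP, if $\eta\ge T^{-\gamma_-}$, then w.o.p. $\mathcal L^{(T)}_n(\eta)\ge c\min(\eta,1)$.
> 3. Under μP, if $\eta=T^{-\gamma}$ for a fixed $\gamma\in(\gamma_+,1)$, then w.o.p.
> $$\mathcal L^{(T)}_n(\eta)=T^{-\frac{L\beta(1-\gamma)}{1+(L-1)\beta}+o(1)}.$$

The rate in part 3 equals that of Theorem 1 at $\gamma=\gamma_+$ and is slower for larger $\gamma$. Parts 2 and 3 thus show that neither $\gamma_-$ nor $\gamma_+$ can be improved. Theorems 2 and 3 are proved in Appendix B.

## 5 Discussion and Limitations

In this model, feature learning produces transfer by making the nominal LR irrelevant over a range that widens with training time. This gives one rigorous mechanism for the kind of widening observed in [1].

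The main limitation is the initialization. It keeps all updates in one singular direction per layer, so the upper layers learn only a gain. We have not proved the result for the Gaussian hidden layers of [1], for nonlinear networks or for Adam. The proof needs $\sigma>0$ and $\beta<1$. Optimality is among constant LRs and up to a constant factor: an LR at an edge of the window may have a smaller constant, and explicit schedules may achieve a faster rate. We report no experiments.

## A Proofs

### A.1 Proof of Lemma 1 and basic identities

Let $e_L=V/\|V\|$ and $e_{\ell-1}=(W_\ell^{(0)})^\top e_\ell$. Suppose that
$$W_1=e_1u^\top,\qquad W_\ell=W_\ell^{(0)}+(s-1)e_\ell e_{\ell-1}^\top\quad(\ell\ge2).$$
This holds initially. By orthogonality, $W_\ell e_{\ell-1}=se_\ell$ and $W_\ell^\top e_\ell=se_{\ell-1}$. Hence $f=ms^{L-1}u\cdot z$. The gradients are $ms^{L-1}e_1g^\top$ for $W_1$ and $ms^{L-2}(u\cdot g)e_\ell e_{\ell-1}^\top$ for $W_\ell$, so the form is preserved. Setting $U=u/\sqrt\eta$ gives the recursion. Almost surely $s_t\neq0$, since $d_t$ either vanishes or has a continuous conditional law. ∎

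We condition on $V$ and $W_0$, on the event of Lemma 9. Put $S=W_0K^{1/2}/\sqrt n$ and $H=SS^\top$, and let $\nu$ be the spectral measure of $\theta$ for $S^\top S$. The excess loss is
$$R(w)=\|S^\top w-\theta\|^2=R(w^\circ)+\|w-w^\circ\|_H^2,$$
where $w^\circ$ is its minimizer. With $G(w)=H(w-w^\circ)$,
$$2G(w)\cdot(w-w')=R(w)-R(w')+\|w-w'\|_H^2.\tag{1}$$

The noise $\xi_t=g_t-G(w_t)$ is a martingale difference. A subscript $t$ on $\mathbb E$, $\mathbb P$ or $\operatorname{Var}$ denotes conditioning on the past. Wick's formula gives, for any vector $v$ and spectral projection $\Pi$ of $H$,
$$\sigma^2\|v\|_H^2\le\operatorname{Var}_t(g_t\cdot v)\lesssim(1+R_t)\|v\|_H^2,\qquad\mathbb E_t\|\Pi g_t\|^2=\sigma^2\operatorname{Tr}(\Pi H)+O(R_t).\tag{2}$$
All martingale sums are bounded with Lemma 8.

Let $w^\circ_\lambda$ and $\varphi_\lambda$ be the projections of $w^\circ$ onto the eigenvalues of $H$ in $(\lambda,\infty)$ and $(\lambda,2\lambda]$. Lemma 9 provides $\lambda_{\min}=T^{-c_0}/\tau_*$ and a constant $\lambda_+$ such that, for $\lambda_{\min}\le\lambda\le\lambda_+$,
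$$R(w^\circ_\lambda)\lesssim\lambda^\beta,\qquad\|w^\circ_\lambda\|^2\lesssim\lambda^{\beta-1},\qquad\|\varphi_\lambda\|_H^2\asymp\lambda^\beta,\qquad\|\varphi_\lambda\|^2\asymp\lambda^{\beta-1},\tag{3}$$
$$w\cdot\varphi_\lambda=\|\varphi_\lambda\|^2\Big(1+O\big(\sqrt{R(w)/\lambda^\beta}\big)\Big).\tag{4}$$
In particular, $R(w)\le c\lambda^\beta$ forces $w\cdot\varphi_\lambda\gtrsim\lambda^{\beta-1}$ and $\|w\|^2\gtrsim\lambda^{\beta-1}$.

Write $\Delta$ for the one-step increment. Lemma 1 gives
$$w_{t+1}=(1-d_t)^{L-1}(w_t-\kappa_tg_t),\qquad\Delta(\|U_t\|^2-Y_t)=\kappa_t\|g_t\|^2-\frac{(w_t\cdot g_t)^2}{Y_t}.\tag{5}$$

For the rest of Appendix A we assume μP and $T^{-1}\le\eta\le T^{-\gamma_-}$. Let $C_1=2((1+\beta)k_*)^{1/(1+\beta)}$. Let $\varsigma$ be the first $t$ at which one of the following holds:
$$s_t<\tfrac12,\qquad\kappa_t>T^{-\beta\gamma_-/2},\qquad R_t>2R_0+1,\qquad\tau_t>C_1\tau_*,\qquad t>T.$$
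For $t<\varsigma$ we have $\|g_t\|+|w_t\cdot g_t|\prec1$ and $1/Y_t\lesssim\eta\lesssim\kappa_t$. One step therefore changes $\log s_t$ and $\sqrt{R_t}$ by $O_\prec(\kappa_t)$. Bounds proved with slack before a stopping time thus persist at that time.

Define
$$\Psi_t=\frac{h_tY_t}{L+1}=\frac{m\,\eta^{L/2}\,Y_t^{(L+1)/2}}{L+1}.$$
This is a convex function of $Y_t$ with derivative $h_t/2$. Expanding $\Psi_{t+1}=\Psi_t(1-d_t)^{L+1}$ gives, for $t<\varsigma$ and any $w'$,
$$h_tg_t\cdot(w_t-w')=\Delta U_t\cdot w'-\Delta\Psi_t+O_\prec(h_t/Y_t).\tag{6}$$

### A.2 The loss cannot climb

**Lemma 2.** For $i\le j<\varsigma$ and $\hat\kappa=\max_{i\le t\le j}\kappa_t$, we have $R_j\le2R_i+O_\prec(\hat\kappa)$.

*Proof.* Fix a small $\varepsilon>0$ and let $\ell=\lceil T^{-\varepsilon}/\hat\kappa\rceil$. In the $H$-norm, $\Delta w_t$ has conditional mean $O(\kappa_t\sqrt{R_t}+\kappa_t^2)$ and variance $O(\kappa_t^2)$. So for $\max(i,j-\ell)\le k\le j$,
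$$\max_{k\le t\le j}\sqrt{R_t}\le\sqrt{R_k}+o(1)\max_{k\le t\le j}\sqrt{R_t}+O_\prec(\sqrt{\hat\kappa}).$$
Hence $R_j\le2R_k+O_\prec(\hat\kappa)$. It remains to find such a $k$ with $R_k\le R_i+O_\prec(T^\varepsilon\hat\kappa)$ when $j-i>\ell$.

Put $A_k=\sum_{t=k}^jh_t$ and $\bar R_k=A_k^{-1}\sum_{t=k}^jh_tR_t$. For $i\le k\le j-\ell$, (5) and the convexity of $\Psi$ give
$$(U_{j+1}-U_k)\cdot w_k\le\frac{h_k}2\big(\|U_{j+1}\|^2-\|U_k\|^2\big)\le\Psi_{j+1}-\Psi_k+\frac{h_k}2\sum_{t=k}^j\kappa_t\|g_t\|^2 .$$
Sum (6) with $w'=w_k$. Using (1) and $h_k\kappa_t\le\hat\kappa h_t$, we obtain
$$\frac12\sum_{t=k}^jh_t\big(R_t-R_k+\|w_t-w_k\|_H^2\big)+\sum_{t=k}^jh_t\xi_t\cdot(w_t-w_k)\prec\hat\kappa A_k .$$

Let $\hat h=\max_{k\le t\le j}h_t$. The martingale is $O_\prec\big((\hat h\sum h_t\|w_t-w_k\|_H^2)^{1/2}\big)$, so the quadratic term absorbs it at a cost $O_\prec(\hat h)$. Since $h_t$ changes by at most a factor 2 within $\ell$ steps, $A_k\gtrsim\ell\hat h$. Therefore $\bar R_k-R_k\prec T^\varepsilon\hat\kappa$.

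Now $\bar R_{k+1}-\bar R_k=(h_k/A_{k+1})(\bar R_k-R_k)$, and $\sum_kh_k/A_{k+1}\lesssim\log T$. Summing gives $\bar R_{j-\ell}\le R_i+O_\prec(T^\varepsilon\hat\kappa)$. Some $k\in[j-\ell,j]$ has $R_k\le\bar R_{j-\ell}$, and $\varepsilon$ is arbitrary. ∎

Taking $i=0$ shows that the condition on $R_t$ never triggers $\varsigma$.

### A.3 The warm-up phase

Put $\omega=(1-\beta)(1-1/L)$, so that $\gamma_+=(\beta+\omega)/(1+\beta)$ and $\beta+\omega<1$. Define
$$\tau_{\rm w}=\eta^{-1/(\beta+\omega)},\qquad q_t=1+\tau_t,\qquad\Lambda_t=1+q_t/\tau_{\rm w},\qquad\bar Y(q)=q^{(1-\beta)/L}/\eta .$$
Then $\tau_{\rm w}\ge T^{\gamma_-}$ and $q/\bar Y(q)=\eta q^{\beta+\omega}=(q/\tau_{\rm w})^{\beta+\omega}$.

**Lemma 3.** There is $c>0$ such that, for $t<\varsigma$ with $\Lambda_t\le T^c$, we have $s_t\ge3/4$ and
$$\|U_t\|^2+Y_t\prec\Lambda_t\bar Y(q_t),\qquad\Lambda_t^{-C}\prec\frac{\kappa_t}{\eta q_t^\omega}\prec\Lambda_t^C,\qquad\Lambda_t^{-C}\prec R_tq_t^\beta\prec\Lambda_t^C .$$

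*Proof.* Write $q,\Lambda,\bar Y$ for the values at time $t$. Let
$$\lambda=\lambda_+/\lceil q\rceil,\qquad A=\sum_{j<t}h_j,\qquad\hat Y=\max_{j\le t}Y_j,\qquad\hat u^2=\hat Y+\max_{j\le t}\|U_j\|^2 .$$

*Upper bounds.* The recursion for $U$ gives
$$U_t\cdot\varphi_\lambda=A\|\varphi_\lambda\|_H^2-\sum_{j<t}\kappa_j\langle U_j,\varphi_\lambda\rangle_H-\sum_{j<t}h_j\xi_j\cdot\varphi_\lambda .$$
Since $\|H\varphi_\lambda\|\le2\lambda\|\varphi_\lambda\|$, (3) yields $Aq^{-\beta}\prec\hat u\,q^{(1-\beta)/2}$.

Next sum (6) with $w'=w^\circ_\lambda$, from time 0 to any $j\le t$, and apply (1). The martingale is absorbed as in Lemma 2, at a cost $O_\prec(1)$. The errors sum to $O_\prec(\eta A)$, and $\eta\lesssim q^{-\beta}$ because $q\lesssim\tau_*$. Also $\Psi_0\asymp\sqrt{Y_0}\le\hat u$. Thus
$$\sum_{j<t}h_jR_j+\max_{j\le t}\Psi_j\prec\hat u\,q^{(1-\beta)/2}.\tag{7}$$

By (5), $\hat u^2\prec\hat Y+q\le\hat Y+\Lambda\bar Y$. Moreover $\max_j\Psi_j\asymp(\hat Y/\bar Y)^{(L+1)/2}\,\bar Y^{1/2}q^{(1-\beta)/2}$. So (7) gives
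$$(\hat Y/\bar Y)^{L+1}\prec\hat Y/\bar Y+\Lambda .$$
Hence $\hat u^2\prec\Lambda\bar Y$ and $\max_{j\le t}\kappa_j\prec\Lambda^C\eta q^\omega\le\Lambda^{C+1}q^{-\beta}$.

If $q\ge2$, then $A\ge\tau_t/\max_jh_j$ gives $\bar Y^{1/2}q^{(1+\beta)/2}\prec\Lambda^CA$. By (7), some $j<t$ has $R_j\prec\Lambda^Cq^{-\beta}$. Lemma 2 carries this bound to $R_t$. For $q<2$ it is trivial.

*Lower bounds.* We have $\|w_t\|^2=\kappa_t\|U_t\|^2\prec\Lambda^Cq^{1-\beta}$. Fix a small $\varepsilon>0$. Applying (4) at the scale $T^{-\varepsilon}\Lambda^{-C}/q$, which exceeds $\lambda_{\min}$ for small $c$, gives the lower bound on $R_t$.

If $q\ge T^\varepsilon$, the upper bound on $R_t$ and (4) give $q^{1-\beta}\prec\Lambda^C\|w_t\|^2$. Dividing by $\|U_t\|^2\prec\Lambda\bar Y$ gives the lower bound on $\kappa_t$, and then $s_t\ge1$. Here we use that $\Lambda>2$ only if $q\ge T^{\gamma_-}$, and that $c$ is small.

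If $q<T^\varepsilon$, (5) gives $Y_t\ge1/\eta-O_\prec(T^\varepsilon)$. So $s_t\ge3/4$ and $\kappa_t\gtrsim T^{-\varepsilon}\eta q^\omega$. ∎

In this phase $\kappa_t\prec\Lambda_t^C\tau_{\rm w}^{-\beta}$, so neither $s_t$ nor $\kappa_t$ triggers $\varsigma$. Summing over steps with $\Delta q_j=\kappa_j$ gives
$$\Lambda_t^{-C}\prec\frac{1+\eta t}{q_t^{1-\omega}}\prec\Lambda_t^C,\qquad\sum_{j<t}R_j\prec\Lambda_t^C\,\bar Y(q_t).\tag{8}$$

### A.4 The reference trajectory

From now on $\eta\in I_T$, so $T^{\gamma_-}\le\tau_{\rm w}\le T^{-\delta_0}\tau_*$. Define
$$p(\tau)=\sqrt{\tau^\beta/k_*},\qquad F(v)=\mathbb Ee^{-vZ},\qquad\bar w(\tau)=(I-F(\tau H))w^\circ,\qquad\bar U=p\,\bar w .$$
Integration by parts gives $1-F(v)=v\int_0^1r^{\beta/2}e^{-v(1-r)}dr$. Hence $\bar U(\tau)=\int_0^\tau p(r)e^{-(\tau-r)H}Hw^\circ dr$, and so
$$\bar U'=-p\,G(\bar w).$$

**Lemma 4.** For $\tau_{\rm w}\le\tau\le2C_1\tau_*$,
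$$R(\bar w)=bB_2\tau^{-\beta}\big(1+O(T^{-c})\big),\qquad-\bar w\cdot G(\bar w)=\frac N{2p^2}\big(1+O(T^{-c})\big).$$
Moreover $\|\bar U\|^2\lesssim\tau$, $\|\bar U'\|^2\lesssim\tau^{-1}$ and $\|\bar U''\|^2\lesssim\tau^{-3}$.

*Proof.* The density of $Z$ is bounded near 0, so $F(v)\lesssim(1+v)^{-1}$ and $|F'(v)|\lesssim(1+v)^{-2}$. For $j=1,2$, Lemma 9(ii) gives
$$\int F(\tau\lambda)^j\,d\nu(\lambda)=-\int_0^\infty\nu[0,v/\tau]\,(F^j)'(v)\,dv=bB_j\tau^{-\beta}\big(1+O(T^{-c})\big).$$
The first two claims follow from $R(\bar w)=\int F(\tau\lambda)^2d\nu$ and $-\bar w\cdot G(\bar w)=\int(F-F^2)(\tau\lambda)\,d\nu$.

For the others, use $\bar U'=pHF(\tau H)w^\circ$ and $1-F(v)\le\min(v,1)$. For $j=0,1,2$,
$$\|\bar U^{(j)}\|^2\lesssim p^2\tau^{1-2j}\int(1+\tau\lambda)^{-1}d\nu\lesssim\tau^{1-2j}.\qquad∎$$

### A.5 Contraction towards the reference

Fix a small $\delta>0$, and let $t_{\rm w}$ be the first time with $\tau_t\ge\tau_{\rm w}$. By Lemma 3 there is $\delta_1=O(\delta)$ such that
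$$T^{-\delta_1}\le\kappa_t\tau_t^\beta\le T^{\delta_1},\qquad R_t\tau_t^\beta\le T^{\delta_1}\tag{9}$$
holds with polynomial slack while $\tau_{\rm w}\le\tau_t\le2\tau_{\rm w}T^{2\delta}$. Let $\varsigma'$ be the first $t\ge t_{\rm w}$ at which (9) fails or $t=\varsigma$.

In this subsection $t_{\rm w}\le t<\varsigma'$. The exponents $c$ do not depend on $\delta$, and $\delta$ is small enough that $T^{-c}$ absorbs every factor $T^{O(\delta)}$.

By (9) and $\eta\le T^{-\delta_0}\tau_*^{-\beta}$, we have $s_t\ge T^c$. Using $\kappa_t=m^2\eta^LY_t^{L-1}$ and (5),
$$\frac1{Y_t}=\frac{\kappa_t}{m^2s_t^{2L}}\le T^{-c}\kappa_t,\qquad Y_t\asymp\tau_{\rm w}(\kappa_t\tau_{\rm w}^\beta)^{\frac1{L-1}},\qquad\|U_t\|^2\le T^{O(\delta)}\tau_t.\tag{10}$$

Write $p_t,\bar w_t,\bar U_t$ for the reference at $\tau_t$, and put $\rho_t=p_th_t$. Our goal is to show $\rho_t\approx1$. Let $\Pi$ project onto the eigenvalues of $H$ above $T^{-c_1}$, where $c_1$ is a small constant chosen before $\delta$. The decay of $F$ gives
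$$\|\Pi(\bar w_t-w^\circ)\|_H\lesssim T^{c_1}/\tau_t\le T^{-c}\sqrt{\kappa_t}.\tag{11}$$

**Lemma 5 (Noise in the fast modes).** W.o.p.,
$$\sum_{t_{\rm w}\le j<t}\rho_j\|\Pi(w_j-\bar w_j)\|_H^2=\frac N2\sum_{t_{\rm w}\le j<t}\rho_j\kappa_j+O(T^{-c}\tau_t).$$

*Proof.* Split time into consecutive blocks, where a block starting at $i$ has length $\ell=\lceil T^{2c_1}/\kappa_i\rceil$. On a block, (9) gives $\kappa_j+R_j\le T^{O(\delta)}\kappa_i$ and $\tau_j/\tau_i=1+O(T^{-c})$.

The variable $d_j$ has conditional mean $O(\sqrt{R_j}/Y_j)$ and second moment $O(Y_j^{-2})$. By (10), for $c_1$ small,
$$|\log(h_j/h_i)|\prec T^{-c}\big(\ell\kappa_i^{3/2}+\sqrt\ell\,\kappa_i\big)\le T^{-c}\sqrt{\kappa_i}.$$
Put $\hat e_j=\Pi(h_iU_j-w^\circ)$. By the last display and (11), $\hat e_j$ is within $O(T^{-c}\sqrt{\kappa_i})$ in $H$-norm of both $\Pi(w_j-w^\circ)$ and $\Pi(w_j-\bar w_j)$.

Since $\Delta\hat e_j=-h_ih_j\Pi g_j$, summing over the block gives the exact identity
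$$\sum_j\frac{h_j}{h_i}\langle\hat e_j,w_j-w^\circ\rangle_H=\frac12\sum_j\kappa_j\|\Pi g_j\|^2-\sum_j\frac{h_j}{h_i}\hat e_j\cdot\xi_j+\frac{\|\hat e_i\|^2-\|\hat e_{i+\ell}\|^2}{2\kappa_i}.$$
By (2) and Lemma 9(i), the first term on the right is $\frac N2\ell\kappa_i(1+O(T^{-c}))$, and $\ell\kappa_i\asymp T^{2c_1}$. The martingale is at most $T^{c_1+O(\delta)}$. So is the last term, because $\|\hat e_j\|^2\le T^{c_1}\|\hat e_j\|_H^2$.

Hence $\sum_j\|\Pi(w_j-\bar w_j)\|_H^2=\frac N2\sum_j\kappa_j\,(1+O(T^{-c}))$ on each complete block. The weight $\rho_j$ is constant on a block up to a factor $1+O(T^{-c})$. The final incomplete block contributes at most $T^{2c_1+O(\delta)}\le T^{-c}\tau_t$. ∎

Define the dissipation
$$\mathcal D_t=\sum_{t_{\rm w}\le j<t}\Big(\frac N2\,\kappa_j\frac{(\rho_j-1)^2}{\rho_j}+\rho_j\|(I-\Pi)(w_j-\bar w_j)\|_H^2\Big).$$

**Lemma 6 (Contraction).** Let $\delta_2=\delta(1-\beta)/4$. W.o.p., whenever $\tau_t\ge\tau_{\rm w}T^\delta$,
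$$\|U_t-\bar U_t\|^2+\mathcal D_t\le T^{-\delta_2}\tau_t .$$

*Proof.* For a large constant $C$, put
$$\mathcal E_t=\tfrac12\|U_t-\bar U_t\|^2-\tfrac12Y_t+p_t\Psi_t+C\tau_{\rm w}.$$
If $\rho_t\ge L+1$, then $p_t\Psi_t\ge Y_t$. Otherwise $\kappa_t\lesssim\tau_{\rm w}^{-\beta}$, and (10) gives $Y_t\lesssim\tau_{\rm w}$. In both cases
$$\mathcal E_t\ge\tfrac12\|U_t-\bar U_t\|^2+\tfrac12p_t\Psi_t.\tag{12}$$

Up to a constant, $\mathcal E=\frac12(\|U\|^2-Y)+\frac12\|\bar U\|^2-(U\cdot\bar U-p\Psi)$. By (5) and Lemma 4,
$$\tfrac12\Delta(\|U_j\|^2-Y_j)=\tfrac12\kappa_j\|g_j\|^2+O_\prec(1/Y_j),\qquad\tfrac12\Delta\|\bar U_j\|^2=\tfrac N2\kappa_j\big(1+O(T^{-c})\big).$$
Taylor's formula, Lemma 4 and (10) give
$$U_{j+1}\cdot\Delta\bar U_j=\kappa_jU_j\cdot\bar U'(\tau_j)+O(T^{-c}\kappa_j)=-\rho_j\,w_j\cdot G(\bar w_j)+O(T^{-c}\kappa_j).$$
Combining this with (6) for $w'=\bar w_j$,
$$\Delta(U_j\cdot\bar U_j-p_j\Psi_j)=\rho_j\big[g_j\cdot(w_j-\bar w_j)-w_j\cdot G(\bar w_j)\big]-\Psi_{j+1}\Delta p_j+O(T^{-c}\kappa_j).$$
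The bracket equals
$$\|w_j-\bar w_j\|_H^2-\bar w_j\cdot G(\bar w_j)+\xi_j\cdot(w_j-\bar w_j).$$
By Lemma 4, $-\rho_j\bar w_j\cdot G(\bar w_j)=N\kappa_j/(2\rho_j)+O(T^{-c}\kappa_j)$.

We have $\mathbb E_j\|g_j\|^2=N+O(T^{-c})$. The martingales arising from $\kappa_j\|g_j\|^2$ and from $\rho_j\xi_j\cdot(w_j-\bar w_j)$ have total variance at most $T^{O(\delta)}\tau_t$, so both are $O(T^{-c}\tau_t)$. Summing over $t_{\rm w}\le j<t$,
$$\mathcal E_t-\mathcal E_{t_{\rm w}}=\sum_j\Big(N\kappa_j-\frac{N\kappa_j}{2\rho_j}-\rho_j\|w_j-\bar w_j\|_H^2+\Psi_{j+1}\Delta p_j\Big)+O(T^{-c}\tau_t).$$
Lemma 5 supplies the term $-\frac N2\rho_j\kappa_j$ that completes the square:
$$\mathcal E_t+\mathcal D_t=\mathcal E_{t_{\rm w}}+\sum_j\Psi_{j+1}\Delta p_j+O(T^{-c}\tau_t).$$

Concavity gives $\Delta p_j\le\beta p_j\kappa_j/(2\tau_j)$. By (12), $\Psi_{j+1}\Delta p_j\le(\beta+o(1))(\kappa_j/\tau_j)\,\mathcal E_j$. Lemmas 3 and 4 give $\mathcal E_{t_{\rm w}}\prec\tau_{\rm w}$. Since $\beta<\frac{1+\beta}2<1$, the discrete Gronwall inequality yields
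$$\mathcal E_t+\mathcal D_t\prec\tau_{\rm w}(\tau_t/\tau_{\rm w})^{(1+\beta)/2}+T^{-c}\tau_t .$$
Together with (12), this proves the lemma. ∎

### A.6 Proof of Theorem 1

**Pointwise control.** Let $t<\varsigma'$ with $\tau=\tau_t\ge\tau_{\rm w}T^\delta$. Put
$$J=\{j\le t:\tau_j\ge\tau/2\},\qquad M_t=\max\big(1,\max_{j\in J}\rho_j\big).$$
On $J$ we have $\kappa_j\lesssim M_t^2\tau^{-\beta}$.

By Lemma 6, the steps in $J$ with $\rho_j<1/2$ carry effective time $o(\tau)$. So at least $c\tau^{1+\beta}/M_t^2$ steps $j<t$ in $J$ have $\rho_j\ge1/2$. Lemmas 5 and 6 and the inequality $\rho\le2+(\rho-1)^2/\rho$ give $\sum_{t_{\rm w}\le j<t}\rho_j\|w_j-\bar w_j\|_H^2\lesssim\tau$. With Lemma 4, some $j\in J$ therefore has $R_j\lesssim M_t^2\tau^{-\beta}$. Lemma 2 then gives
$$R_t\prec M_t^2\tau^{-\beta}.\tag{13}$$

Take $\varphi=\varphi_\lambda$ with $\lambda=T^{\delta_2/2}/\tau$. By (3), (4), (13) and Lemmas 4 and 6,
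$$\frac{w_t\cdot\varphi}{\|\varphi\|^2}=1+O_\prec(M_tT^{-\beta\delta_2/4}),\qquad\frac{\bar w_t\cdot\varphi}{\|\varphi\|^2}=1+O(T^{-\beta\delta_2/4}),\qquad\frac{|(U_t-\bar U_t)\cdot\varphi|}{p_t\|\varphi\|^2}\lesssim T^{-\delta_2/4}.$$
Since $w_t=\rho_tU_t/p_t$, it follows that
$$|\rho_t-1|\le M_t\,T^{-\delta_3},\qquad\delta_3=\beta\delta_2/8 .$$

By (9), $M_t\lesssim T^{\delta_1}$ throughout. Each doubling of $\tau$ replaces a bound $M$ on $M_t$ by $1+MT^{-\delta_3}$. After a bounded number of doublings, $M_t\le2$. So for $\tau_t\ge C\tau_{\rm w}T^\delta$,
$$\kappa_t=k_*\tau_t^{-\beta}\big(1+O(T^{-\delta_3})\big),\qquad R_t\prec\tau_t^{-\beta}.\tag{14}$$

This range overlaps the one covered by Lemma 3. Hence (9) holds with slack throughout, and the process can stop only because $\tau_t>C_1\tau_*$ or $t>T$. We now fix $\delta$ and let $c$ depend on it.

**The clock.** Let $t_1$ be the first time with $\tau_t\ge\tau_{\rm w}T^{2\delta}$. By (8),
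$$t_1\le T^{O(\delta)}\tau_{\rm w}^{1+\beta}\le T^{1-c},\qquad\sum_{t<t_1}R_t\le T^{O(\delta)}\tau_{\rm w}\le T^{-c}\tau_* .$$
For $t\ge t_1$, (14) gives $\Delta(\tau_t^{1+\beta})=(1+\beta)k_*(1+O(T^{-c}))$. After decreasing $c$,
$$\tau_t=\big((1+\beta)k_*t\big)^{1/(1+\beta)}\big(1+O(T^{-c})\big)\qquad\text{for }T^{1-c}\le t\le T.$$
In particular $\tau_T<C_1\tau_*$, so the process does not stop before $T$. Substituting into (14) proves the claims on $\kappa_t$ and $R_t$.

**The loss.** Sum the identity
$$R_t=R(\bar w_t)+\|w_t-\bar w_t\|_H^2+2\langle w_t-\bar w_t,\bar w_t-w^\circ\rangle_H$$
over $t_1\le t<T$. Up to errors $O(T^{-c}\tau_*)$, the three terms contribute as follows.

- The first contributes $(bB_2/k_*)\tau_T$, by Lemma 4 and (14).
- The second contributes $\frac N2\tau_T$, by Lemmas 5 and 6 and (14).
- The third contributes nothing, by Cauchy–Schwarz. Use (11) on the range of $\Pi$, and Lemma 6 on its complement.

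Since $N/2=b(B_1-B_2)/k_*$, the total is $(bB_1/k_*)\tau_T+O(T^{-c}\tau_*)=C_*\tau_*(1+O(T^{-c}))$. Dividing by $T$ finishes the proof. ∎

## B Proofs for Sections 3.2 and 4

Here $\eta$ and $\alpha_V$ are arbitrary. Put $\mathcal R=\sum_{t=0}^TR_t=T\mathcal L^{(T)}_n(\eta)+O(1)$ and $\kappa_t^+=\kappa_t+1/Y_t$.

**Lemma 7.**

(a) $\sum_{t<T}\min(\kappa_t^+,1)\lesssim\mathcal R+O_\prec(1)$.

(b) There is $C_2$ such that $\kappa_t\ge C_2$ implies $\mathbb P_t(R_{t+1}<\kappa_t^{3/2})\le\kappa_t^{-c}\le\frac12$.

(c) Let $\lambda\in[\lambda_{\min},\lambda_+]$. On the event $\tau_T+\mathcal R\le T^2$, for all $t\le T$,
$$|U_t\cdot\varphi_\lambda|\lesssim\lambda^{\beta/2}\Big(\sqrt{\tau_T\mathcal R}+O_\prec\big((1+\tau_T+\mathcal R\max_{j<T}\kappa_j)^{1/2}\big)\Big).$$

*Proof of (a).* Let $X_t=\langle w_t-w^\circ,w^\circ\rangle_H$, so that $|X_t|\lesssim\sqrt{R_t}$. By (5), the part of $\Delta X_t$ that is linear in $g_t$ is $-g_t\cdot v_t$, where
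$$v_t=\kappa_tHw^\circ+(L-1)Y_t^{-1}\langle w_t,w^\circ\rangle_H\,w_t .$$
If $R_t\le r_0$ for a small constant $r_0$, then
$$\langle v_t,w^\circ\rangle_H=\kappa_t\|Hw^\circ\|^2+(L-1)Y_t^{-1}\langle w_t,w^\circ\rangle_H^2\gtrsim\kappa_t^+ ,$$
and so $\|v_t\|_H\asymp\kappa^+_t$.

We split time into blocks $[i,i')$ with $\sum_{i\le t<i'}\min(\kappa_t^+,1)\lesssim1$. We show that each block is *successful*, meaning $\sum_{i\le t\le i'}R_t\ge c$, with conditional probability at least $c$. Let $k_0$ be a small constant. There are three cases.

*Case 1: $R_i>r_0$.* Take $i'=i+1$. The block is successful.

*Case 2: $R_i\le r_0$ and $\kappa_i^+>k_0$.* Take $i'=i+1$. Given the input $x$, $\Delta X_i$ is a polynomial of degree at most $L$ in the residual $r^\circ-\sigma\zeta_0$, where $r^\circ\sim\mathcal N(0,R_i)$. Its linear coefficient is $-z\cdot v_i$. With probability at least $1/2$, both $|r^\circ|\le1$ and $|z\cdot v_i|\ge\|v_i\|_H/2$. On this event, equivalence of norms on polynomials of degree at most $L$ gives $\mathbb E_{\zeta_0}(\Delta X_i)^2\gtrsim k_0^2$. The Paley–Zygmund inequality then gives $|\Delta X_i|\ge c$ with probability at least $c$. This implies success.

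*Case 3: $R_i\le r_0$ and $k:=\kappa_i^+\le k_0$.* Let $\ell=\lfloor1/k\rfloor$. Let $\vartheta$ be the first $t$ with $\sum_{i\le j\le t}R_j>r_0$ or $s_t/s_i\notin[\frac12,2]$. Take $i'=\min(\vartheta,i+2\ell)$.

Before $\vartheta$, the increment $\Delta X_t$ has conditional mean $O(k\sqrt{R_t}+k^2)$, variance $\asymp k^2$ and fourth moment $O(k^4)$. The same upper bounds hold for $\Delta s_t/s_i$. The absolute means sum to $O(\sqrt{r_0k}+k)$ over the block. By Doob's inequality, $s_t$ ends the block with probability $O(k_0)$.

Write
$$\sum_{t=i}^{i+\ell-1}(X_{t+\ell}-X_t)=\sum_j\pi_j\Delta X_j,$$
where the weights satisfy $0\le\pi_j\le\ell$ and $\sum\pi_j^2\asymp\ell^3$. Let $M$ be the martingale part of this sum, stopped at $\vartheta$, and let $E=\{\vartheta>i+2\ell\}$. Then $\mathbb E_iM^2\gtrsim\ell\,\mathbb P_i(E)$ and $\mathbb E_iM^4\lesssim\ell^2$. On $E$, the left side above and its drift are both $O(\sqrt{r_0\ell}+1)$, so $M^2\lesssim r_0\ell+1$. Therefore
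$$\mathbb P_i(E)\lesssim r_0+k_0+\mathbb P_i(E^c)^{1/2}.$$
For small $r_0,k_0$, this bounds $\mathbb P_i(E^c)$ below by a constant independent of them. Subtracting $O(k_0)$ shows that the block is successful with probability at least $c$.

If $J$ blocks are completed by time $T$, Lemma 8 shows that at least $cJ-O_\prec(\sqrt J)$ are successful. Each $R_t$ is counted at most twice. So $J\lesssim\mathcal R+O_\prec(1)$, which proves (a).

*Proof of (b).* Let $e$ be a top unit eigenvector of $H$. Its eigenvalue is $\asymp1$. By (5),
$$w_{t+1}\cdot e=(1-d_t)^{L-1}(w_t\cdot e-\kappa_tg_t\cdot e).$$
The variable $d_t$ is a product of two centered jointly Gaussian variables, so $\operatorname{Var}_td_t\ge2(\mathbb E_td_t)^2$. Hence $\mathbb E_t(1-d_t)^2\ge2/3$. By (2), the last factor has $L^2$ norm $\gtrsim\kappa_t$.

The Carbery–Wright inequality [24] states that a quadratic polynomial $P$ in Gaussian variables satisfies $\mathbb P(|P|\le\epsilon\|P\|_{L^2})\le C\sqrt\epsilon$. Apply it to $1-d_t$ and to the last factor with $\epsilon=\kappa_t^{-1/(8L)}$. Except with probability $C\sqrt\epsilon$, we get $|w_{t+1}\cdot e|\gtrsim\kappa_t^{7/8}$. This gives $R_{t+1}\ge\kappa_t^{3/2}$ when $C_2$ is large.

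*Proof of (c).* Write $U_t\cdot\varphi_\lambda=-\sum_{j<t}h_j(G(w_j)+\xi_j)\cdot\varphi_\lambda$. For the drift, use $|G(w_j)\cdot\varphi_\lambda|\le\sqrt{R_j}\,\|\varphi_\lambda\|_H$ and Cauchy–Schwarz. For the martingale, use (2). ∎

**Proof of Theorem 3.**

*Part 1.* Put $\kappa^\sharp=\tau_*^{3/4}$, and suppose that $\mathcal R\le c_3\tau_*$ for a small constant $c_3$. Apply Lemma 7(b) at the first $t<T$ with $\kappa_t>\kappa^\sharp$. Since $(\kappa^\sharp)^{3/2}\gg\tau_*$, no such $t$ exists, outside an event of probability $T^{-c}$.

For steps with $C_2\le\kappa_t\le\kappa^\sharp$, apply Lemma 8 to the centered variables $\kappa_t\mathbf 1\{R_{t+1}\ge\kappa_t\}$. By (b), these steps contribute at most $C\mathcal R+O_\prec(\kappa^\sharp)$ to $\tau_T$. Part (a) handles the remaining steps. So $\tau_T\lesssim c_3\tau_*$.

Let $\lambda=1/\tau_*$, so that $\tau_*/T=\lambda^\beta$. Some $t<T$ has $R_t+\kappa_t\lesssim c_3\lambda^\beta$. By (4) and Lemma 7(c),
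$$\lambda^{\beta-1}\lesssim w_t\cdot\varphi_\lambda\lesssim\sqrt{c_3}\,\lambda^\beta\big(c_3\tau_*+O_\prec(\tau_*^{7/8})\big)\lesssim c_3^{3/2}\lambda^{\beta-1}.$$
This is a contradiction for small $c_3$.

*Part 2.* Under μP, $\kappa_t^+=\eta(m^2s_t^{2L-2}+s_t^{-2})\gtrsim\eta$. Apply Lemma 7(a).

*Part 3.* Since $\gamma>\gamma_+$, the number $(\eta T)^{1/(1-\omega)}$ is polynomially smaller than $\tau_*$, and $\tau_*\le\tau_{\rm w}$. By (8), the whole run stays in the warm-up phase with $\Lambda_t\le2$. Lemma 3 and (8) give $R_t=(1+\eta t)^{-\beta/(1-\omega)}T^{o(1)}$. Averaging over $t$ gives the claim, because $\beta/(1-\omega)=L\beta/(1+(L-1)\beta)<1$. ∎

**Proof of Theorem 2.** We may assume that $\mathcal R\le T$ and that $\varepsilon$ is small. Then
$$\sum_{t<T}|w_t\cdot g_t|\prec\sum_{t<T}(1+R_t)\lesssim T,$$
whereas $Y_0=n/\tilde\eta\ge T^{1+\delta_0}$. By induction $s_t=1+o(1)$ for all $t\le T$. Hence $\kappa_t\asymp\tilde\eta$.

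If $\tilde\eta\ge T^{-\gamma_-}$, then $\tilde\eta\ge(\tilde\eta T)^{-\beta}$, and Lemma 7(a) gives the claim.

Otherwise $\lambda=T^{-\varepsilon}/(\tilde\eta T)$ lies in $[\lambda_{\min},\lambda_+]$, and $T\lambda^\beta\ge1$. Suppose that $\mathcal L_n^{(T)}(\eta)\le c\lambda^\beta$. Then some $t$ has $R_t\le c\lambda^\beta$. By (4) and Lemma 7(c),
$$\lambda^{\beta-1}\lesssim w_t\cdot\varphi_\lambda\prec\tilde\eta T\lambda^\beta=T^{-\varepsilon}\lambda^{\beta-1},$$
a contradiction. So $\mathcal L_n^{(T)}(\eta)\ge cT^{-\beta\varepsilon}(\tilde\eta T)^{-\beta}$, which gives the claim. ∎

## C Technical Lemmas

**Lemma 8 (Martingales).** Let $M_t$ be martingale differences in a Hilbert space. Suppose that $\mathbb E_t\|M_t\|^r\le C_rv_t^{r/2}$ for all $r\ge2$, with $v_t$ predictable. Then, for all $i<j\le T+1$ with $\sum_{i\le t<j}v_t\le T^{10}$,
$$\Big\|\sum_{i\le t<j}M_t\Big\|\prec\Big(\sum_{i\le t<j}v_t\Big)^{1/2}+T^{-10}.$$
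This holds simultaneously for polynomially many such sequences. In particular, the differences may depend on the starting time $i$.

*Proof.* Fix $i$ and a dyadic $v\in[T^{-20},2T^{10}]$. Stop the sum just before $\sum v_t$ exceeds $v$. The Burkholder–Rosenthal inequality in Hilbert spaces [25] bounds the $r$-th moment of the maximal partial sum by
$$C_r\,\mathbb E\Big[\big(\textstyle\sum\mathbb E_t\|M_t\|^2\big)^{r/2}+\sum\|M_t\|^r\Big]\le C_r'v^{r/2}.$$
Apply Markov's inequality with $r$ large, and a union bound. ∎

Our increments are either bounded or polynomials of bounded degree in the current Gaussian sample. In the second case, Gaussian hypercontractivity gives the moment hypothesis with $v_t$ equal to the conditional variance. The term $T^{-10}$ is negligible in every application.

**Lemma 9 (The embedding).** There are $c_0,\lambda_+>0$ and $c\in(0,1-\beta)$ such that, with $\lambda_{\min}=T^{-c_0}/\tau_*$, the following hold w.o.p.

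(i) $\operatorname{Tr}H=\operatorname{Tr}K+O(T^{-c})$. For $\lambda\in[\lambda_{\min},1]$, the eigenvalues of $H$ that are at most $\lambda$ sum to $O(\lambda^{1-1/a})$.

(ii) For all $\lambda>0$,
$$\Big|\nu[0,\lambda]-\frac{b\lambda^\beta}{\Gamma(1+\beta)}\Big|\lesssim T^{-c}\lambda^\beta+\lambda^{\beta+c}+\lambda_{\min}^\beta\mathbf 1\{\lambda<\lambda_{\min}\}.$$

(iii) Statements (3) and (4) hold.

*Proof.* (i) Let $S_k$ be the columns of $S$. By hypercontractivity,
$$\sum_{k>j}\|S_k\|^2=\big(1+O_\prec(n^{-1/2})\big)\sum_{k>j}\lambda_k$$
for all $j\le T^2$. Taking $j=0$ gives the trace. The same sum bounds the total of the eigenvalues of $H$ beyond the $j$ largest. So the eigenvalues that are at most $\lambda$ sum to $O(j\lambda+j^{1-a})$. Take $j=\lceil\lambda^{-1/a}\rceil$.

(ii) We use the following bound of [26]. If $\hat\Sigma$ is the sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors and $\|\Sigma\|\le1$, then for $u\ge1$, with probability at least $1-e^{-u}$,
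$$\|\hat\Sigma-\Sigma\|\lesssim\sqrt{\frac{\operatorname{Tr}\Sigma+u}n}+\frac{\operatorname{Tr}\Sigma+u}n .$$
Apply it to $\Sigma=K(K+\lambda_{\min})^{-1}$. For small $c_0$, admissibility gives $\operatorname{Tr}\Sigma\lesssim\lambda_{\min}^{-1/a}\le nT^{-c}$.

Write $K_n=S^\top S$, $J=(K+\lambda)^{-1}$ and $J_n=(K_n+\lambda)^{-1}$. We obtain $\|J^{1/2}(K_n-K)J^{1/2}\|\le T^{-c}$ at $\lambda=\lambda_{\min}$, and hence for all larger $\lambda$. So
$$J_n-J=J^{1/2}EJ^{1/2},\qquad\|E\|\le\epsilon:=2T^{-c}.$$

Fix $\lambda\in[\lambda_{\min},1]$ and define the spectral projections
$$P=\mathbf 1\{K_n\le\lambda\},\qquad Q_+=\mathbf 1\{K>(1+\sqrt\epsilon)\lambda\},\qquad Q_-=\mathbf 1\{K\le(1-\sqrt\epsilon)\lambda\}.$$
Iterating the identity $J_nPQ_+-PQ_+J=P(J_n-J)Q_+$ gives
$$PQ_+=\sum_{j\ge0}(J_n^{-1}P)^{j+1}J^{1/2}E\,(JQ_+)^jQ_+J^{1/2}.$$
Here $\|J_n^{-1}P\|\le2\lambda$ and $\|JQ_+\|\le((2+\sqrt\epsilon)\lambda)^{-1}$. Assumption 1 gives $\|J^{1/2}\theta\|^2\lesssim\lambda^{\beta-1}$. Thus $\|PQ_+\theta\|\lesssim\sqrt\epsilon\,\lambda^{\beta/2}$.

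The same identity for $X=(I-P)Q_-$ gives
$$\|X\|\le(2-\sqrt\epsilon)\lambda\Big(\frac{\|X\|}{2\lambda}+\frac\epsilon\lambda\Big),$$
so $\|X\|\le4\sqrt\epsilon$. Assumption 1 also gives $\|(I-Q_+-Q_-)\theta\|^2\lesssim(\sqrt\epsilon+\lambda^c)\lambda^\beta$. Together,
$$\|P\theta-Q_-\theta\|\lesssim(T^{-c}+\lambda^c)\lambda^{\beta/2}.$$
Since $\nu[0,\lambda]=\|P\theta\|^2$, this proves (ii) on $[\lambda_{\min},1]$. For other $\lambda$, use monotonicity and $\nu[0,\infty)=\|\theta\|^2$.

(iii) By (ii), $\nu[0,\lambda]\lesssim\lambda^\beta$ for $\lambda\ge\lambda_{\min}$, and $\nu(\lambda,2\lambda]\asymp\lambda^\beta$ on $[\lambda_{\min},\lambda_+]$ when $\lambda_+$ is small. Now
$$R(w^\circ_\lambda)=\nu[0,\lambda],\qquad\|w^\circ_\lambda\|^2=\int_{(\lambda,\infty)}\frac{d\nu(v)}v,\qquad\|\varphi_\lambda\|_H^2=\nu(\lambda,2\lambda].$$
A dyadic sum gives (3). Finally, $w^\circ\cdot\varphi_\lambda=\|\varphi_\lambda\|^2$ and $|(w-w^\circ)\cdot\varphi_\lambda|\le\sqrt{R(w)/\lambda}\,\|\varphi_\lambda\|$, which gives (4). ∎
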